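# The Step Size Limit of Gauss-Seidel Iterative Thresholding for $l_q$ Regularized Least Squares on Wide Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Peng and Lin established the convergence of the Gauss-Seidel iterative thresholding algorithm (GAITA) for $l_q$ regularized least squares, $0<q<1$, when the step size $\mu$ is below $1/L_{\max}$. We show that this bound marks an algorithmic threshold on random instances. The design is a column-normalized $m\times N$ Gaussian matrix, so $L_{\max}=1$, with $N/m\to\infty$ and $\log N=o(m)$. The observation is a fixed unit vector, and the thresholding level at $\mu=1$ is a fixed fraction of $\sqrt{2\log(N/m)/m}$.

We determine a constant $\mu_c>1$ such that, with high probability, the iteration has no fixed point for $\mu>\mu_c$, and has one for $1<\mu<\mu_c$ provided $N$ exceeds a sufficiently large power of $m$. Finding a fixed point, however, becomes harder already at $\mu=1$. Started from zero, GAITA changes its support $O(m/\log(N/m))$ times for each fixed $\mu<1$. For each fixed $\mu>1$, with high probability it cannot converge without activating $m(N/m)^c$ distinct columns, where $c>0$. This lower bound holds for a general class of active-set methods. For $\mu>1$, moreover, polynomials of degree $o(m)$ with bounded second moment come within a small constant distance of a fixed point only with vanishing probability.

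## 1. Introduction

The subject of this paper is the $l_q$ regularized least squares problem
$$
(l_q\mathrm{LS})\qquad \min_{x\in\mathbf R^N}\Big\{T_\lambda(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_q^q\Big\},
$$
where $0<q<1$, $\lambda>0$, and $A\in\mathbf R^{m\times N}$ has columns $A_j$. When this problem is solved by thresholding, the step size affects both the speed and the set of possible limits. A larger step imposes a stronger stationarity condition. We ask how strong a condition can be met, and at what cost.

### 1.1 Gauss-Seidel iteration and its stationary points

Let $\mathrm{prox}(z)=\arg\min_v\{(v-z)^2/2+\lambda\mu|v|^q\}$. This map vanishes for $|z|<\tau_\mu$ and jumps to magnitude $\eta_\mu$ at $|z|=\tau_\mu$, where [2]
$$
\eta_\mu=(2\lambda\mu(1-q))^{1/(2-q)},\qquad \tau_\mu=\tfrac{2-q}{2-2q}\,\eta_\mu .
$$
GAITA [1] visits the coordinates cyclically and replaces $x_i$ by an element of
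$$
\mathrm{prox}\big(x_i+\mu A_i^T(y-Ax)\big). \tag{1.1}
$$
A *sweep* consists of $N$ such updates. The Jacobi version, JAITA, makes them simultaneously.

A point is *stationary* if every $x_i$ belongs to the set (1.1). We write $\mathcal F_\mu$ for the set of stationary points. Since $\mathrm{prox}$ has a closed graph, the limit of any convergent GAITA or JAITA sequence lies in $\mathcal F_\mu$, whatever the value of $\mu$.

### 1.2 Why stop at $1/L_{\max}$?

Zeng, Peng and Lin asked for the range of steps on which GAITA converges. They obtained $\mu<1/L_{\max}$, where $L_{\max}=\max_j\|A_j\|^2$.

In the worst case it is easy to see why larger steps fail. If $A=1$ is a scalar and $\mu>1$, there is no stationary point when $\tau_\mu/\mu<y<\eta_\mu+\lambda q\eta_\mu^{q-1}$. A wide matrix, however, offers exponentially many supports, and some of them may avoid this obstruction. This suggests two questions.

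- **(Q1)** For which steps does a wide random instance have a stationary point?
- **(Q2)** If one exists for $\mu>1/L_{\max}$, is it as easy to find as for $\mu<1/L_{\max}$?

We study them in the following model, which is assumed throughout.

**Model (G).** The vector $y$ is deterministic and $\|y\|=1$. The matrix $G\in\mathbf R^{m\times N}$ has independent $\mathcal N(0,1/m)$ entries, and $A_j=G_j/\|G_j\|$. Put
$$
R=\log(N/m),\qquad \theta=\sqrt{2R/m},\qquad \kappa=\theta^{-2}.
$$
We let $m\to\infty$ with $R\to\infty$ and $R=o(m)$. Finally, $\lambda=\Lambda\theta^{2-q}$, where $q$ and $\Lambda$ are fixed and the constant $\beta_1=\tau_1/\theta$ is less than $1$.

Thus $L_{\max}=1$, and the task is sparse approximation of a vector unrelated to the dictionary.

### 1.3 Related Literature

Convergence of $l_q$ thresholding and coordinate descent is studied in [1, 2, 3], and linear convergence to local minimizers in [4]. Hierarchies of stationarity conditions indexed by the step size appear in [5, 6]. Global minimization of ($l_q$LS) is strongly NP-hard [7], but this does not address stationary points of random instances. Olsson et al. [8] separate stationary points of a related penalty using a restricted isometry property and a gap like the one in Property 2.3.

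The closest work concerns *gapped states* of the Sherrington–Kirkpatrick model. Their existence threshold was found in [9, 10], and their computational hardness was conjectured in [10, 11]. Huang and Sellke [12] proved strong low-degree hardness for them. Section 3.3 follows their scheme: a reversible chain of instances, the stability estimate of [13], and a positive correlation inequality. Our geometric obstruction needs a different proof, because the coefficients are continuous and the selected columns may be badly conditioned. Confining motion to a few outlying eigendirections is also an idea in their analysis of Langevin dynamics.

The existence question is related to the rate-distortion theorem for sparse regression codes [14], which imposes no stationarity conditions. Our truncated second moment argument is in the spirit of [14, 15]. The deletion arguments use an idea familiar from the sampling lemma [16] and stable sample compression [17].

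We know of no earlier existence threshold or average-case lower bound for $\mathcal F_\mu$ with $\mu>1/L_{\max}$.

### 1.4 Contributions

For fixed $\mu$ in Model (G), the following picture holds with probability tending to one.

| Step size | Stationary points | GAITA started from zero |
|---|---|---|
| $\mu<1$ | exist | converges [1], with $O(m/\log(N/m))$ support changes |
| $1<\mu<\mu_c$ | exist if $N\ge m^C$ | cannot converge without activating $m(N/m)^c$ columns |
| $\mu>\mu_c$ | do not exist | does not converge, from this or any other point |

Here $c,C>0$ depend on $q,\Lambda,\mu$. Theorem 3.2 answers (Q1) with a variational formula for $\mu_c$. Theorem 3.5 gives the lower bound in the middle row for a class that includes GAITA, JAITA and orthogonal matching pursuit. Theorem 3.7 excludes polynomials of degree $o(m)$ with bounded second moment. Both lower bounds apply to every fixed $\mu>1$, however close to $1$.

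### 1.5 Organization

Section 2 describes the stationary points and the random matrix estimates. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and error terms are measured in this norm. Constants $c,C>0$ depend only on $q,\Lambda,\mu$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c'm}$ for large $m$. Here $c'>0$ may also depend on fixed auxiliary parameters such as $\varepsilon$. Note that $\kappa\to\infty$, $\kappa=o(m)$ and $1/m=o(\theta)$.

Put $b(a)=\Lambda qa^{q-1}$ and
$$
\alpha_\mu=\frac{\eta_\mu}{\theta},\qquad
\beta_\mu=\frac{\tau_\mu}{\mu\theta}=\frac{\alpha_\mu}{\mu}+b(\alpha_\mu),\qquad
\gamma_\mu=\alpha_\mu+b(\alpha_\mu).
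$$
These numbers do not depend on $m$ or $N$, and we often omit the subscript. As $\mu$ increases, $\alpha_\mu$ increases to $\infty$ and $\beta_\mu$ decreases to $0$. For $\mu>1$ we have $\beta<1$ and $\beta<\gamma$. We write $r=y-Ax$ for the residual.

**Lemma 2.1** ([1, Lemma 2.1], [3]). *A point $x$ belongs to $\mathcal F_\mu$ if and only if*

- *(a) $|x_i|\ge\alpha\theta$ on its support;*
- *(b) $A_i^Tr=\mathrm{sgn}(x_i)\,\theta\, b(|x_i|/\theta)$ on its support;*
- *(c) $|A_j^Tr|\le\beta\theta$ off its support.*

Our negative results allow approximate solutions.

**Definition 2.2.** The set $\mathcal F_\mu^+$ consists of the points that satisfy (a), satisfy (b) and (c) up to an additive error $1/m$ in each coordinate, and have $\|r\|\le1$ and $\lambda q\|x\|_q^q\le1/2$.

At a stationary point, (b) gives $0\le\lambda q\|x\|_q^q=\langle r,y-r\rangle\le\|r\|-\|r\|^2$. Hence $\mathcal F_\mu\subseteq\mathcal F_\mu^+$.

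Define the *field* of $x$ by $h=x+A^Tr$. For $\mu>1$ its entries avoid an interval.

**Property 2.3.** *Let $\mu>1$ and $x\in\mathcal F_\mu^+$. Then $|h_j|\le\beta\theta+1/m$ off the support, and $|h_i|\ge\max\{\gamma\theta,|x_i|\}-1/m$ on the support. Moreover, there is a fixed Lipschitz function $F$ such that $|x_j-\theta F(h_j/\theta)|\le C/m$ for all $j$.*

Indeed, $a+b(a)$ has derivative at least $1-q/(2\mu)>1/2$ for $a\ge\alpha$. Take $F$ odd, zero on $[0,\beta]$, affine on $[\beta,\gamma]$, and inverse to $a+b(a)$ on $[\gamma,\infty)$.

We use the following count repeatedly. For fixed $\sigma,t>0$, the number of subsets of size at most $\sigma\kappa$ in a set of size at most $me^{tR}$ is bounded by
$$
\big(me^{tR+1}/(\sigma\kappa)\big)^{\sigma\kappa}=\exp\big((t\sigma+o(1))m/2\big). \tag{2.1}
$$

**Lemma 2.4.** *Fix $\sigma>0$, $\varepsilon\in(0,1)$ and an integer $L\ge1$. Let $G^1,\dots,G^L$ be independent matrices distributed as $G$. W.o.p., the following hold simultaneously for all $S$ with $|S|\le\sigma\kappa$.*

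- *(i) $\big|\|G_j\|-1\big|\le\varepsilon$ for every $j$.*
- *(ii) $[G^1_S,\dots,G^L_S]=H+Z$, where $\|[y,H]^T[y,H]-\mathrm{Id}\|\le\varepsilon$ and $\|Z\|_F\le\sqrt\sigma+\varepsilon$.*
- *(iii) $\mathrm{dist}(y,\mathrm{span}\,A_S)^2\ge e^{-\sigma-\varepsilon}$.*
- *(iv) For every unit vector $u$, more than $m$ indices satisfy $A_j^Tu\ge(1-\varepsilon)\theta$.*

The proof, which uses standard tools, is in Appendix A. Parts (i) and (ii), applied with a smaller $\varepsilon$, have two consequences. For $M=G_S$ or $M=A_S$,
$$
\|M^Ty\|\le\sqrt\sigma+\varepsilon,\quad\text{and all singular values of $M$ are within }\sqrt\sigma+\varepsilon\text{ of }1. \tag{2.2}
$$
For $B=[y,G_S^1,\dots,G_S^L]$,
$$
B^TB=\mathrm{Id}+E_0+E_1,\qquad \|E_0\|\le\varepsilon,\qquad \|E_1\|_F\le C_\sigma, \tag{2.3}
$$
where $C_\sigma$ depends on neither $L$ nor $\varepsilon$.

**Lemma 2.5.** *Let $\mu>1$. There are constants $\sigma_0,\sigma_1,C>0$ such that, for each fixed $\varepsilon>0$, w.o.p. every $x\in\mathcal F_\mu^+$ satisfies*
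$$
\sigma_0\kappa\le\|x\|_0\le\sigma_1\kappa,\qquad \|x\|\le C,\qquad 1/C\le\|r\|\le\beta+\varepsilon .
$$

This is proved in Appendix B.

## 3. Threshold Analysis

We first locate the step size at which stationary points disappear. We then turn to the cost of finding them.

### 3.1 Existence of Stationary Points

Consider a candidate with $\sigma\kappa$ entries of size $a\theta$ and residual norm $\rho$. Let $\varphi(w)=w-1-\log w$ for $w>0$, and $\varphi(w)=+\infty$ otherwise. For $\sigma,a,\rho>0$ define
$$
\Sigma(\sigma,a,\rho)=\sigma\Big(1-\frac{b(a)^2}{\rho^2}\Big)+2\log\rho-\varphi(w),\qquad
w=\frac{1-\big(\rho+\sigma a\,b(a)/\rho\big)^2}{\sigma a^2}. \tag{3.1}
$$
Call the triple *$\mu$-feasible* if $a\ge\alpha_\mu$ and $\rho\le\beta_\mu$. Set
$$
\mu_c=\sup\{\mu\ge1:\ \Sigma>0\text{ at some $\mu$-feasible triple}\}.
$$
This number depends only on $q$ and $\Lambda$.

**Lemma 3.1.** *We have*
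$$
1<\sqrt{\frac{1/\beta_1-1}{\log(1/\beta_1)}}\le\mu_c<\infty .
$$
*If $\mu>\mu_c$, then $\Sigma<0$ at every $\mu$-feasible triple.*

**Theorem 3.2.** *Assume Model (G) and fix $\mu$.*

- *(a) If $\mu>\mu_c$, then w.o.p. $\mathcal F_\mu^+=\emptyset$. In particular, no GAITA or JAITA sequence with step $\mu$ converges.*
- *(b) If $1<\mu<\mu_c$, there is a constant $C$ such that, when $N\ge m^C$, the probability that $\mathcal F_\mu\ne\emptyset$ tends to one.*

The proofs are in Appendices C, D and E. Although (3.1) involves only vectors whose nonzero entries have equal size, part (a) excludes all vectors.

### 3.2 The Number of Support Changes

Below the critical step, the sufficient decrease estimate of [1] gives a short search.

**Property 3.3.** *Fix $\mu<1$. GAITA started from zero changes its support at most $\mu\kappa/((1-\mu)\alpha^2)$ times, and it visits $\mathcal F_\mu^+$ within $O(m^3)$ sweeps.*

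*Proof.* By [1, Properties 3.1 and 3.2], $T_\lambda\le1/2$ along the sequence, and the squared step lengths sum to at most $\mu/(1-\mu)$. A support change has length at least $\alpha\theta$, which proves the first claim.

Among the first $n$ sweeps, one has displacement $d$ with $\|d\|^2\le C/n$. This vector has $O(\kappa)$ nonzero entries, so $\|d\|_1\le C\sqrt{m/n}$. At the end of that sweep, $x_i\in\mathrm{prox}(x_i+\mu(A_i^Tr+\xi_i))$ with $|\xi_i|\le2\|d\|_1/\mu$ for every $i$. These errors are at most $1/m$ for some $n=O(m^3)$. ∎

The lower bound uses only one feature of GAITA: a column has no influence on the iterates until it is activated.

**Definition 3.4.** An *activation rule* assigns, measurably, a list of distinct column indices to every column submatrix of $A$. Columns keep their original labels. The rule must have the following property. If a set $J$ is disjoint from an initial segment of the list for $A$, then that segment is also an initial segment of the list for $A_{J^c}$.

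GAITA started from zero defines such a rule, by listing indices in the order in which they first become nonzero. This remains true for any preassigned update order and any preassigned schedules of $\mu$ and $\lambda$. Other examples are JAITA from zero with preassigned steps, breaking ties by index, and orthogonal matching pursuit. The definition places no limit on computation with the columns already listed.

**Theorem 3.5.** *Assume Model (G) and fix $\mu>1$. There is $c>0$ such that, for every activation rule, w.o.p. no point of $\mathcal F_\mu^+$ is supported in the first $\lfloor m(N/m)^c\rfloor$ entries of its list.*

*In particular, w.o.p. GAITA started from zero can neither converge nor visit $\mathcal F_\mu^+$ without activating more than $m(N/m)^c$ distinct columns.*

The proof is in Appendix F. By Lemma 2.5, the target itself has only $O(m/\log(N/m))$ nonzero entries, so almost all of the activated columns must be discarded.

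### 3.3 Low-Degree Algorithms

We next consider algorithms that may combine all columns from the start. Let $G(t)$ be the stationary Gaussian process whose entries are independent and have covariance $e^{-|t-t'|}/m$. Let $A(t)$ and $\mathcal F_\mu^+(t)$ be the corresponding design and solution set. Solutions cannot be followed along this process in small steps.

**Lemma 3.6.** *Fix $\mu>1$. There are constants $t_*,\delta>0$ with the following property. Let $K$ be an integer with $t_*/\delta^2\le K\le m$, put $s_n=nt_*/K$, and let $I_0$ be an index set determined by $G(0)$. W.o.p., uniformly in these choices, there is no sequence $x^0,\dots,x^K$ with*
$$
x^n\in\mathcal F_\mu^+(s_n),\qquad \mathrm{Supp}(x^0)=I_0,\qquad \|x^{n+1}-x^n\|\le3\delta .
$$

**Theorem 3.7.** *Assume Model (G) and fix $\mu>1$. There are $\delta,c>0$ such that the following holds for large $m$. Let $\mathcal P:\mathbf R^{m\times N}\to\mathbf R^N$ be a polynomial map of degree at most $D$ with $\mathbb E\|\mathcal P(G)\|^2\le C_0$, where $D,C_0\ge1$. If*
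$$
p=\mathbb P\big(\mathrm{dist}(\mathcal P(G),\mathcal F_\mu^+)\le\delta\big)>0,
$$
*then*
$$
D\ge\frac{c\,p^2\,m}{C_0\log(2/p)} .
$$
*In particular, $p\to0$ when $C_0$ is bounded and $D=o(m)$.*

The proofs are in Appendices G and H. A bounded $C_0$ is the natural normalization, since the solutions have bounded norm. By (2.1) and Lemma 2.5, there are only $e^{O(m)}$ candidate supports. Under the usual low-degree heuristic, Theorem 3.7 therefore suggests that exhaustive search cannot be greatly improved. It is not a running time lower bound for arbitrary algorithms.

## 4. A Numerical Example

The following values come from the formulas above and involve no simulation. For every $q$, Lemma 3.1 gives these bounds.

| $\beta_1$ | $1/2$ | $1/4$ | $1/11$ | $1/100$ |
|---|---|---|---|---|
| $\mu_c$ exceeds | $1.20$ | $1.47$ | $2.04$ | $4.63$ |

For half thresholding, $q=1/2$, we have $\beta_1=\frac32\Lambda^{2/3}$ and $\gamma/\beta=(2\mu+1)/3$. Take $\Lambda=(2/33)^{3/2}$, so that $\beta_1=1/11$. For each fixed $\mu\in(1,2]$ and $N\ge m^C$, stationary points exist with high probability, and both lower bounds apply. This covers the whole over-relaxation range of the linear Gauss-Seidel method.

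## 5. Conclusion

In Model (G), for every $0<q<1$, we have shown the following.

1. Stationary points disappear above an explicit $\mu_c>1/L_{\max}$. They exist below it when $N$ is at least a sufficiently large power of $m$.
2. The number of columns that GAITA, started from zero, must activate to converge jumps at $1/L_{\max}$ from $O(m/\log(N/m))$ to at least $m(N/m)^c$.
3. Above $1/L_{\max}$, polynomials with bounded second moment need degree of order $m$ to approximate a stationary point with constant probability.

The bound in item 2 is polynomial in $N$. Whether GAITA needs exponentially many sweeps for $1<\mu<\mu_c$ remains open. We have not treated the search cost at $\mu=1$, existence at $\mu=\mu_c$, planted signals, or the aspect ratio $N=2m$ used in the experiments of [1].

## Appendix

We use two standard Gaussian estimates [18].

- **(F1)** If a set has standard Gaussian measure at least $1/2$, the distance from a standard Gaussian vector to it exceeds $t$ with probability at most $e^{-t^2/2}$.
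- **(F2)** An $n\times k$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+t$. If $k\le n$, its least singular value is at least $\sqrt n-\sqrt k-t$. Each bound fails with probability at most $e^{-t^2/2}$.

### A. Proof of Lemma 2.4

Part (i) follows from (F2) with $k=1$, since $N=e^{o(m)}$.

For (ii), fix $S$. Since $L|S|=o(m)$, (F2) shows that the set of $H$ with $\|[y,H]^T[y,H]-\mathrm{Id}\|\le\varepsilon$ has probability at least $1/2$. By (F1), the Frobenius distance to this set exceeds $\sqrt\sigma+\varepsilon$ with probability at most $e^{-m(\sqrt\sigma+\varepsilon)^2/2}$. Now sum over $S$ using (2.1).

For (iii), it suffices to take $|S|=k=\lfloor\sigma\kappa\rfloor$. The squared distance has the law $\mathrm{Beta}((m-k)/2,k/2)$, whose normalizing constant is $e^{o(m)}$. It is therefore at most a fixed $u\in(0,1)$ with probability at most $u^{m/2}e^{o(m)}$. Again use (2.1).

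For (iv), each half-space $\{z:z^Tu\ge(1-\varepsilon)\theta\}$ has probability $p\ge e^{-(1-\varepsilon)R}$ under $\mathcal N(0,\mathrm{Id}/m)$ when $R$ is large. Half-spaces have VC dimension $m+1$. The relative deviation inequality [19, Theorem 5.1] bounds the probability that some half-space of mass $p$ contains fewer than $Np/2$ columns of $G$ by
$$
4\big(2eN/(m+1)\big)^{m+1}e^{-Np/16}.
$$
Since $Np\ge me^{\varepsilon R}$, this is at most $e^{-m}$, and $Np/2>m$. Use (i) to pass from $G$ to $A$, and rescale $\varepsilon$. ∎

### B. Proof of Lemma 2.5

Put $a_i=|x_i|/\theta$. Definition 2.2 gives
$$
\theta^2\sum_i a_i^q\le1/(2q\Lambda).
$$
Hence $\|x\|_0\le\sigma_1\kappa<m$, where $\sigma_1=1/(2q\Lambda\alpha^q)$. Lemma 2.4(iii) then gives $\|r\|\ge1/C$.

By Lemma 2.4(iv), some $j$ outside the support satisfies
$$
(1-\varepsilon)\theta\|r\|\le A_j^Tr\le\beta\theta+1/m.
$$
After rescaling $\varepsilon$, this is the upper bound on $\|r\|$. Take $\sigma_0=\log(1/\beta)$. If $\|x\|_0\le\sigma_0\kappa$, then (iii) gives $\|r\|^2\ge\beta e^{-\varepsilon}$. This contradicts the upper bound for small $\varepsilon$.

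Finally, choose $a_*$ with $2q\Lambda a_*^q\ge16$. Write $x=x'+x''$, where $x''$ contains the entries with $a_i>a_*$. Then $\|x'\|^2\le a_*^{2-q}/(2q\Lambda)$ and $\|x''\|_0\le\kappa/16$. By (2.2),
$$
\tfrac12\|x''\|\le\|Ax''\|\le\|Ax\|+\|Ax'\|\le C. \qquad ∎
$$

### C. Proof of Lemma 3.1

**A change of variables.** For $v\in\mathbf R^m$, put
$$
v_1=\langle v,y\rangle,\qquad V=\|v\|^2,\qquad U=V-v_1^2,\qquad
\Psi(v)=v_1^2+\varphi(U)=V-1-\log U .
$$
Suppose $v=(y-r)/\sqrt s$. Let $\rho=\|r\|$, $p=\langle r,y-r\rangle$ and $w=(1-(\rho+p/\rho)^2)/s$. Then $sV=1-\rho^2-2p$ and $U=\rho^2w$, so
$$
\Psi(v)=\varphi(w)-2\log\rho+\frac{p^2}{s\rho^2}. \tag{C.1}
$$

Given a triple in (3.1) with $w>0$, there is such an $r$ with $s=\sigma a^2$ and $p=\sigma ab(a)$. The corresponding $v$ satisfies
$$
v_1=\sqrt\sigma\,(Va+b(a)),\qquad
\rho^2=1-2a\sqrt\sigma\,v_1+\sigma a^2V,\qquad
\Sigma=\sigma-\Psi(v). \tag{C.2}
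$$
Conversely, any $a>0$ and $0<U<V$ determine such a triple continuously through (C.2), with $v_1=\sqrt{V-U}$. In these coordinates,
$$
\Sigma=\frac{V-U}{(Va+b(a))^2}-V+1+\log U. \tag{C.3}
$$

**Bounds on $\mu_c$.** For $\mu\ge1$, take $a=\alpha$ and $\rho=\beta$, write $b=b(a)$, and choose $\sigma$ so that $w=1$. With $t=\sigma(a^2+2ab)/\beta^2$, the equation $w=1$ reads
$$
\beta^{-2}=1+t+(\sigma ab/\beta^2)^2\le(1+t/2)^2 .
$$
Also $\beta^2-b^2\ge(a^2+2ab)/\mu^2$, because $\beta=a/\mu+b$. Therefore
$$
\Sigma\ge t/\mu^2+2\log\beta\ge2(1/\beta-1)/\mu^2-2\log(1/\beta).
$$
The function $(u-1)/\log u$ is increasing and exceeds $1$ for $u>1$. Since $\beta\le\beta_1$, the lower bound follows.

At a feasible triple with $w>0$ we have $\sigma ab(a)\le1/4$. Thus $\Sigma\le1/(4q\Lambda\alpha^q)+2\log\beta$, which is negative for large $\mu$.

**Strict negativity.** We show that $\Sigma>0$ at every critical point of (C.3). At such a point, $a$ minimizes the convex function $Va+b(a)$. By scaling,
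$$
(Va+b(a))^2=c_0^2V^\nu,\qquad \nu=\frac{2-2q}{2-q}\in(0,1),
$$
where $c_0=\min_a(a+b(a))\le\beta_1<1$. Differentiation in $U$ gives $U=c_0^2V^\nu$. Hence $V$ is a critical point of the concave function
$$
V^{1-\nu}/c_0^2-V+\log(c_0^2V^\nu),
$$
and $\Sigma$ equals its maximum. This is at least its value at $V=1$, namely $\varphi(c_0^{-2})>0$.

It follows that every zero of $\Sigma$ is a limit of points where $\Sigma>0$. If a $\mu$-feasible triple has $\Sigma\ge0$, then for every $\mu'<\mu$ some $\mu'$-feasible triple has $\Sigma>0$. Hence $\mu\le\mu_c$. ∎

### D. Proof of Theorem 3.2(a)

**A uniform inequality.** For a matrix $M$, a vector $x\ne0$ and a unit vector $u\perp x$, set
$$
Y_M(x,u)=\Psi\Big(\frac{Mx}{\|x\|}\Big)+\frac{\langle Mu,y-Mx\rangle^2}{\|y-Mx\|^2}.
$$
For fixed $(x,u)$, the variable $Y_G$ is a sum of three independent terms. Two have the law $\chi_1^2/m$, and the third has the law $\varphi(\chi^2_{m-1}/m)$. The density of $\chi^2_{m-1}/m$ is $m^{O(1)}z^{-3/2}e^{-m\varphi(z)/2}$. Hence $\mathbb E e^{tmY_G/2}=e^{o(m)}$ for each fixed $t\in(0,1)$.

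For each $I$ with $|I|\le\sigma_1\kappa$, the pairs $(x,u)$ supported in $I$ with $\|x\|\le C$ have an $\varepsilon$-net of size $e^{o(m)}$. Apply Markov's inequality and (2.1), rounding $|I|\theta^2$ up to a multiple of $\varepsilon$. W.o.p., $Y_G\le|I|\theta^2+2\varepsilon$ at all points of all these nets.

Suppose that $x\in\mathcal F_\mu^+$ has support $I$. By Lemma 2.5, the norms $\|x\|$, $\|r\|$ and $\|Ax\|\ge1-\|r\|$ are bounded above and away from zero. The component of $Ax$ orthogonal to $y$ has norm $\|Ax\|\,\mathrm{dist}(y,\mathbf RAx)$, which is bounded below by Lemma 2.4(iii).

By (2.2) and Lemma 2.4(i), passing to a net point and replacing $A$ by $G$ therefore changes $Y$ by $O(\varepsilon)$. Thus $Y_A(x,u)\le|I|\theta^2+C\varepsilon$ for all unit $u\perp x$ supported in $I$.

Let $g=A_I^Tr$, and choose $u$ so that $g\in\mathrm{span}(x,u)$. Put $s=\|x\|^2$, $p=\langle x,g\rangle$, $\Gamma=\|g\|^2$ and $\rho=\|r\|$. Then $\langle Au,r\rangle^2=\Gamma-p^2/s$, and (C.1) gives
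$$
|I|\theta^2-\Gamma/\rho^2+2\log\rho-\varphi(w)\ge-C\varepsilon,\qquad
w=\frac{1-(\rho+p/\rho)^2}{s}. \tag{D.1}
$$
In particular, $w$ is bounded away from zero. Put $a_i=|x_i|/\theta$ and $b_i=b(a_i)$ for $i\in I$. At the cost of an $o(1)$ error in (D.1), we may replace $p$ and $\Gamma$ by
$$
p=\theta^2\sum a_ib_i,\qquad \Gamma=\theta^2\sum b_i^2 .
$$

**Reduction to equal entries.** Define $a$ and $\sigma$ by $b(a)/a=\Gamma/p$ and $\sigma ab(a)=p$. The ratio $\Gamma/p$ is the average of $b_i/a_i$ with weights $\theta^2a_ib_i/p$, so $a\ge\alpha$. Moreover,
$$
\sigma b(a)^2=\Gamma,\qquad \sigma a^2=p^2/\Gamma\le s,\qquad \sigma\ge|I|\theta^2 .
$$
The second relation uses Cauchy–Schwarz. The third is Jensen's inequality with the same weights, because $1/(ab(a))$ is a constant multiple of the concave power $(b(a)/a)^{q/(2-q)}$.

The value $w'$ of $w$ at $(\sigma,a,\rho)$ is at least the value in (D.1). If $w'\le1$, then $\varphi(w')\le\varphi(w)$, so $\Sigma\ge-C\varepsilon$. If $w'>1$, increase $\sigma$ until $w'=1$. For small $\varepsilon$, (D.1) forces $1-b(a)^2/\rho^2>0$, so again $\Sigma\ge-C\varepsilon$.

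Fix $\mu'\in(\mu_c,\mu)$. For small $\varepsilon$, the resulting triple is $\mu'$-feasible. It also satisfies
$$
\rho\ge1/C,\qquad \sigma\ge-2\log\rho-C\varepsilon\ge c,\qquad \sigma q\Lambda a^q\le1/4.
$$
It therefore lies in a compact set of $\mu'$-feasible triples that does not depend on $\varepsilon$. By Lemma 3.1 and upper semicontinuity, $\Sigma$ is at most a negative constant on this set. This is a contradiction for small $\varepsilon$. ∎

### E. Proof of Theorem 3.2(b)

Choose a triple with $\Sigma>0$, $a>\alpha$ and $\rho<\beta$, and take $v_1,V,U$ as in (C.2). We may assume
$$
V+b'(a)>0. \tag{E.1}
$$
To arrange this, keep $\sigma$ and $V$ fixed, increase $v_1$ slightly, and replace $a$ by the larger root of $Va+b(a)=v_1/\sqrt\sigma$. Strict convexity gives (E.1) and shows that $a$ increases. By (C.2), $\rho$ decreases and $\Sigma$ remains positive.

**Step 1: columns with a prescribed Gram matrix.** Let $k=\lfloor\sigma\kappa\rfloor$ and $\mathbf e=k^{-1/2}(1,\dots,1)^T$. We claim that, with probability tending to one, some set $I$ of $k$ columns satisfies
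$$
A_I^Ty=v_1\mathbf e+o(1),\qquad A_I^TA_I=\mathrm{Id}+(V-1)\mathbf e\mathbf e^T+o(1). \tag{E.2}
$$

Take $y$ to be the first coordinate vector. Let $\mathbb Q$ be the law of an $m\times k$ matrix $W$ with the following independent rows. The first is $\mathcal N(v_1\mathbf e,\mathrm{Id}/m)$, and the others are $\mathcal N(0,(\mathrm{Id}+(U-1)\mathbf e\mathbf e^T)/m)$. By (F2), $W$ satisfies (E.2) with $\mathbb Q$-probability tending to one. Its column norms are then uniformly $1+o(1)$, so normalization preserves (E.2).

Let $f$ be the density of $\mathbb Q$ relative to independent $\mathcal N(0,1/m)$ entries. Let $f_J$ be the corresponding marginal density of the columns $J$, and put $z=|J|/k$. In this marginal, the mean of the first row has squared norm $zv_1^2$. In each other row, the variance is multiplied by $1+z(U-1)$ in one direction. For small $t>0$, Gaussian integration gives
$$
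\log\mathbb E_{\mathbb Q}f_J^t=\frac m2\,t(1+t)zv_1^2+\frac{m-1}2\,\psi\big(z(U-1)\big),
$$
where $\psi(d)=-t\log(1+d)-\log(1-td)$.

The function $\psi$ is convex and $\psi(0)=\psi'(0)=0$, so $0\le\psi(zd)\le z\psi(d)$. As $t\to0$,
$$
(1+t)v_1^2+\psi(U-1)/t\to\Psi(v)<\sigma.
$$
Also $mz\sigma/2=(1+o(1))R|J|$. Hence there are fixed $t,\xi>0$ such that $\mathbb E_{\mathbb Q}f_J^t\le e^{t(1-2\xi)R|J|}$ for all $J$.

Let $\mathcal E$ be the event that $W$ satisfies (E.2) and that $f_J\le e^{(1-\xi)R|J|}$ for all $J$. Markov's inequality gives
$$
\mathbb Q(\mathcal E^c)\le o(1)+(1+e^{-t\xi R})^k-1.
$$
This tends to zero when $N\ge m^C$ and $C$ is large.

Take $k$ disjoint groups of $n=\lfloor N/k\rfloor\ge e^R$ columns of $G$. Let $X$ be the average of $f\mathbf 1_{\mathcal E}$ over all choices of one column from each group. Then $\mathbb EX=\mathbb Q(\mathcal E)\to1$.

The fraction of pairs of choices that agree exactly in the positions $J$ is at most $n^{-|J|}$. For such a pair, drop the indicator from the second factor and integrate out its unshared columns. The expected product is at most $\mathbb E[f\mathbf 1_{\mathcal E}f_J]\le e^{(1-\xi)R|J|}$. Therefore
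$$
\mathbb EX^2\le(1+e^{-\xi R})^k\to1 .
$$
Thus $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$, which proves the claim.

**Step 2: conditions (a) and (b).** Work in $\mathbf R^I$, and let $x^0=a\theta(1,\dots,1)^T$ have residual $r^0$. By (C.2) and (E.2), $\|r^0\|\to\rho$ and $A_I^Tr^0=b(a)\theta(1,\dots,1)^T+o(1)$. Define
$$
\omega=\tfrac12\alpha^2(1-1/\mu),\qquad
\widetilde T(x)=T_\lambda(x)+\omega\theta^2\|x\|_0,\qquad
\Delta(t)=t^2/2-\Lambda(1-q)t^q-\omega .
$$
We have $\Delta(\alpha)=0$, and $\Delta(t)/t^2$ is strictly increasing for $t>0$. Uniformly for $\|d\|\le1$,
$$
\widetilde T(x^0+d)-\widetilde T(x^0)=\theta^2\sum_i\chi(d_i/\theta)+\frac{V-1}2\langle\mathbf e,d\rangle^2+o(1), \tag{E.3}
$$
where
$$
\chi(t)=t^2/2-b(a)t+\Lambda(|a+t|^q-a^q)-\omega\mathbf 1_{\{t=-a\}} .
$$

Since $a>\alpha_1$, the thresholding formula shows that $a$ is the unique minimizer of $(u-a-b(a))^2/2+\Lambda|u|^q$. Hence $\chi(t)>0$ for $t\notin\{0,-a\}$. Also $\chi(-a)=\Delta(a)>0$ and $\chi''(0)=1+b'(a)>0$. Lower semicontinuity and quadratic growth at infinity now give $\chi(t)\ge ct^2$ for all $t$.

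If $V\ge1$, then (E.3) is at least $c\|d\|^2-o(1)$. If $V<1$, use (E.1) to choose $t_0>0$ such that $\chi(t)\ge(\frac{1-V}2+c)t^2$ for $|t|\le t_0$. Write $d=d'+d''$, where $d''$ contains the entries larger than $t_0\theta$ in magnitude. Then
$$
|\langle\mathbf e,d''\rangle|\le\frac{\|d\|^2}{t_0\theta\sqrt k}\le C\|d\|^2,
\qquad
\langle\mathbf e,d\rangle^2\le\|d'\|^2+C\|d\|^3 .
$$
In both cases, (E.3) is at least $c\|d\|^2-o(1)$ on a closed ball of small fixed radius.

The lower semicontinuous function $\widetilde T$ has a minimizer $x$ on this ball, and $\|x-x^0\|=o(1)$. So $x$ is interior, satisfies (b) on its support, and has $\|r\|\to\rho$. Suppose $0<|x_i|<\alpha\theta$. Setting $x_i$ to zero stays in the ball and, by (b), changes $\widetilde T$ by $\theta^2\Delta(|x_i|/\theta)<0$. This is impossible, so (a) holds too.

**Step 3: condition (c).** Fix $\rho'\in(\rho,\beta)$. Call $S$ *admissible* if some vector with support $S$ satisfies (a), (b) and $\|r\|\le\rho'$. This depends only on $A_S$. The set of such vectors is compact, and we select one measurably as a function of $A_S$. By Step 2, an admissible set exists with probability tending to one.

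Fix an ordering of all index sets. Let $r^*$ be the residual selected for the first admissible set $S^*$. Let $r^{(j)}$ be the residual selected for the first admissible set that does not contain $j$, or zero if there is none. Then $r^{(j)}$ is independent of $A_j$, and $r^{(j)}=r^*$ whenever $j\notin S^*$.

The spherical tail bound $\mathbb P(|A_j^Tu|>t)\le2e^{-mt^2/2}$, valid for unit $u$, gives
$$
\mathbb P\big(\exists j:\ |A_j^Tr^{(j)}|>\beta\theta\big)\le2Ne^{-R(\beta/\rho')^2}=2m\,e^{-R((\beta/\rho')^2-1)} .
$$
This tends to zero when $N\ge m^C$ and $C$ is large. The vector selected for $S^*$ then satisfies (c) as well. ∎

### F. Proof of Theorem 3.5

Since $\gamma>\beta$, we can fix a small $\varepsilon\in(0,\sigma_0)$ such that
$$
\gamma(1-6\sqrt\varepsilon)>(1+\varepsilon)(\beta+\varepsilon). \tag{F.1}
$$
Put $c=\varepsilon^2/\sigma_1$, $M=\lfloor me^{cR}\rfloor$ and $\zeta=(1+\varepsilon)\sqrt\varepsilon$.

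Consider pairs $(J,S)$ of the following kind. The set $J$ has $\lfloor\varepsilon\kappa\rfloor$ elements. The set $S$ has at most $\sigma_1\kappa$ elements, all among the first $M$ entries of the list for $A_{J^c}$. By (2.1), there are at most $\exp((\varepsilon+\varepsilon^2+o(1))m/2)$ pairs.

Let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}(y,A_S)$. Given $A_{J^c}$, the possible sets $S$ and their projections are fixed. In a basis of the range, $\Pi_SG_J$ is then a Gaussian matrix with both dimensions $o(m)$. By (F2), its norm exceeds a fixed $u$ with probability at most $e^{-(u^2-o(1))m/2}$.

Choose $\sqrt{\varepsilon+\varepsilon^2}<u<\zeta$. A union bound, Lemma 2.4(i) and (2.2) show that w.o.p. all pairs satisfy
$$
\|\Pi_SA_J\|\le\zeta,\qquad \|A_J^TA_J-\mathrm{Id}\|\le3\sqrt\varepsilon,\qquad \|A_J\|\le2 . \tag{F.2}
$$

Suppose that $x\in\mathcal F_\mu^+$ is supported in the first $M$ entries of the list for $A$. Let $J$ consist of the $\lfloor\varepsilon\kappa\rfloor$ support indices listed last, and let $S$ be the rest of the support. This is possible by Lemma 2.5. The segment preceding the first element of $J$ contains $S$ and avoids $J$. By Definition 3.4, $(J,S)$ is one of the pairs above.

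The vector $\tilde r=y-A_Sx_S=r+A_Jx_J$ lies in the range of $\Pi_S$, and
$$
h_J=A_J^T\tilde r-(A_J^TA_J-\mathrm{Id})x_J .
$$
By (F.2) and Lemma 2.5,
$$
\|h_J\|\le\zeta(\beta+\varepsilon+2\|x_J\|)+3\sqrt\varepsilon\,\|x_J\|
\le\zeta(\beta+\varepsilon)+6\sqrt\varepsilon\,\|x_J\| .
$$
Property 2.3 gives $\|x_J\|\le\|h_J\|+o(1)$ and $\|h_J\|\ge\gamma\sqrt\varepsilon-o(1)$. Hence
$$
\gamma(1-6\sqrt\varepsilon)\le(1+\varepsilon)(\beta+\varepsilon)+o(1),
$$
which contradicts (F.1). ∎

### G. Proof of Lemma 3.6

We choose $t_*$ and a constant $\nu$ first, then $\delta$, and then the accuracy parameters in Steps 2 and 3. The constants $C$ below are independent of all these choices. We apply Lemmas 2.4 and 2.5 to polynomially many matrices or tuples of matrices, so their conclusions hold simultaneously w.o.p.

Suppose that a sequence as in the statement exists. We may assume $|I_0|\le\sigma_1\kappa$.

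**Step 1: the support must move.** Write $G(t_*)=e^{-t_*}G(0)+\sqrt{1-e^{-2t_*}}\,G'$, where $G'$ is independent of $G(0)$. For fixed $\varepsilon>0$, w.o.p. $\|(G'_{I_0})^Ty\|\le\varepsilon$. If $x^K$ has at most $\nu\kappa$ support indices outside $I_0$, then (2.2) and Lemma 2.5 give
$$
1-\beta-\varepsilon\le\langle y,A(t_*)x^K\rangle\le C(e^{-t_*}+\sqrt\nu+\varepsilon).
$$
Fix $t_*$ large and $\nu\in(0,1)$ small so that this is false for small $\varepsilon$.

**Step 2: a subchain of bounded length.** Call $n$ and $n'$ adjacent if $|s_n-s_{n'}|\le\delta^2$ and $\|x^n-x^{n'}\|\le3\delta$. Take a shortest path from $0$ to $K$ in this graph. Stop it as soon as the union $S$ of its supports satisfies $|S\setminus I_0|>\nu\kappa$. By Step 1 this happens, and then $|S|\le(2\sigma_1+1)\kappa$.

Denote the times and vectors on the stopped path by $(t_i,u^i)$, $1\le i\le L$, and their fields by $h^i$. Regard the $u^i$ as vectors in $\mathbf R^S$. We claim that $L\le L_0$, where $L_0$ depends on $\delta$ and $t_*$ but not on $m$ or $K$.

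Divide $[0,t_*]$ into $\lceil t_*/\varepsilon_1^2\rceil$ intervals of length at most $\varepsilon_1^2$, where $\varepsilon_1\le\delta$. Consider the odd indices $i$ whose times lie in one interval. Since the path is shortest, their vectors are more than $3\delta$ apart.

Let $M=G(t)_S$ for one of these times $t$. The difference $G(t_i)-G(t)$ is distributed as $G$ times a scalar of size at most $\sqrt2\,\varepsilon_1$. Hence $\|A(t_i)_S-M\|\le C\varepsilon_1$ by (2.2) and Lemma 2.4(i). By (2.3), $M^TM=\mathrm{Id}+E+O(\varepsilon_1)$ with $\|E\|_F\le C$. Discarding the singular values of $E$ below $\varepsilon_1$, we may also assume $\mathrm{rank}\,E\le C/\varepsilon_1^2$. Then
$$
h^i_S=M^Ty-Eu^i+O(\varepsilon_1).
$$
For two of these indices, the Lipschitz relation in Property 2.3 gives
$$
3\delta<\|u^i-u^{i'}\|\le C\|Eu^i-Eu^{i'}\|+C\varepsilon_1 .
$$
Take $\varepsilon_1$ to be a small multiple of $\delta$. The points $Eu^i$ are then $c\delta$-separated in a ball of radius $C$ and dimension at most $C/\varepsilon_1^2$. Their number is bounded in terms of $\delta$. Summing over the intervals proves the claim.

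**Step 3: a bounded subchain cannot move the support.** For any tuple of distinct times $t_1,\dots,t_L$, we can write
$$
G(t_i)=\sum_{l=1}^Lc_{il}G^l .
$$
Here the $G^l$ are independent and distributed as $G$, and the vectors $c_i\in\mathbf R^L$ satisfy $\langle c_i,c_{i'}\rangle=e^{-|t_i-t_{i'}|}$. There are at most $L_0(m+1)^{L_0}$ possible tuples. We may therefore apply (2.3), with a new accuracy $\varepsilon_2$, to the matrix $B=[y,G^1_S,\dots,G^L_S]$ of our path.

Put $z^i=(1,-c_i\otimes u^i)$, so that $Bz^i=y-G(t_i)_Su^i$. Index the coordinates after the first by pairs $(l,j)$. Then
$$
u^i_j+G(t_i)_j^TBz^i=\sum_lc_{il}\big((E_0+E_1)z^i\big)_{(l,j)} .
$$
Each $c_i$ is a unit vector, so the contribution of $E_0$ has norm $O(\varepsilon_2)$. The same holds for the effect of column normalization. Thus
$$
h^i_S=\tilde h^i+\xi^i,\qquad
\tilde h^i_j=\sum_lc_{il}(E_1z^i)_{(l,j)},\qquad \|\xi^i\|\le C\varepsilon_2 .
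$$

Let $d_j$ be the Frobenius norm of the $L$ rows $(l,j)$ of $E_1$. Then $\sum_jd_j^2\le C$, independently of $L$. Adjacency gives $\|c_{i+1}-c_i\|\le\sqrt2\,\delta$ and $\|z^{i+1}-z^i\|\le C\delta$. Therefore
$$
|\tilde h_j^{i+1}-\tilde h_j^i|\le C\delta d_j\qquad\text{for every }i .
$$

Each $j\in S\setminus I_0$ enters the support at some step of the path. By Property 2.3, its field changes at that step by at least $(\gamma-\beta)\theta-2/m\ge(\gamma-\beta)\theta/2$. Hence
$$
(\gamma-\beta)^2\theta^2\le C\delta^2d_j^2+C\sum_{i=1}^L(\xi^i_j)^2 .
$$
Summing over $j\in S\setminus I_0$ yields
$$
(\gamma-\beta)^2\nu\le C\delta^2+CL_0\varepsilon_2^2 .
$$
Choose $\delta$ so that the first term on the right is less than half the left side. This fixes $L_0$. A sufficiently small $\varepsilon_2$ then gives a contradiction. ∎

### H. Proof of Theorem 3.7

This argument follows [12]. Take $t_*$ and $\delta$ from Lemma 3.6. Let $K$ be the least even integer with
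$$
K\ge4t_*DC_0/(p^2\delta^2).
$$
If $K>m$, the conclusion holds, so assume $K\le m$.

Call an instance *solved* if the output of $\mathcal P$ is within $\delta$ of its set $\mathcal F_\mu^+$. Call two consecutive instances *good* if both are solved and their outputs are within $\delta$ of each other.

The transition operator of the chain $G(s_n)$ multiplies Hermite polynomials of degree $d$ by $e^{-dt_*/K}$. It is positive semidefinite and fixes constants, so two consecutive instances are both solved with probability at least $p^2$. The same expansion gives
$$
\mathbb E\|\mathcal P(G(s_1))-\mathcal P(G(0))\|^2\le2C_0Dt_*/K\le p^2\delta^2/2 .
$$
By Markov's inequality, a pair is good with probability at least $p^2/2$.

Define $\mathcal Lf(G)=\mathbb E[\mathbf 1_{\mathrm{good}}\,f(G(s_1))\mid G(0)=G]$. By reversibility, $\mathcal L$ is self-adjoint on Gaussian $L^2$. Since $K$ is even, Jensen's inequality for its spectral measure gives
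$$
\mathbb P(\text{all $K$ pairs are good})=\langle1,\mathcal L^K1\rangle\ge\langle1,\mathcal L1\rangle^K\ge(p^2/2)^K .
$$

Let $I_0$ be the first support, in a fixed ordering, of a point of $\mathcal F_\mu^+(0)$ within $\delta$ of $\mathcal P(G(0))$. Take $I_0=\emptyset$ if there is none. If all pairs are good, the solutions near the outputs form a sequence excluded by Lemma 3.6. Hence $(p^2/2)^K\le e^{-cm}$, so $K\ge cm/\log(2/p^2)$. The definition of $K$ gives the stated bound. ∎
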